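# How Benign Is Focal Loss: A Sharp Confidence Threshold and Exponentially Many Non-Collapsed Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the unconstrained feature model, Zhou et al. (2022) showed that focal loss (FL) has a benign landscape in the region where every training sample has confidence at least 0.21. They expected a much larger region to be benign too. We show that 0.21 can be replaced by 0.168 but not by 0.167.

We then describe the landscape outside this region when the number of classes $K$ is large. For a family of losses that includes FL and generalized cross entropy, and for balanced or boundedly imbalanced classes, we determine which sets of samples are fitted confidently by some local minimizer. In an explicit range of weight decay there are $e^{\Theta(N)}$ such sets among $N$ samples. On balanced data we find the exact exponent and, for generic weight decay and fixed class size, the exact number. Except for at most $2^K$ of these sets, the local minimizers are spurious and violate within-class variability collapse.

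Finally, nearly $2^K$ spurious local minima persist in a range where Neural Collapse is the global optimum. On a nearby open interval of weight decay, every global minimizer misclassifies a whole class.

## 1 Introduction

*Neural Collapse* ($\mathcal{NC}$) [1] is the tendency of last-layer features to concentrate at one point per class, with these points and the classifiers forming a common simplex equiangular tight frame. It is usually analyzed in the *unconstrained feature model* [2, 3], where features are free variables. For cross entropy (CE) on balanced data, $\mathcal{NC}$ solutions are the only local minimizers of this model [4].

Zhou et al. [5] argued that the choice of loss makes little difference. They observed that the landscape argument of [4] covers all smooth convex losses, and they stated a global optimality theorem for a family containing FL [6]. Since FL is not convex in the logits, their landscape result for it is restricted to confidences of at least 0.21. They proposed extending it by enlarging the region of convexity. They also named noise-robust variants of CE [7, 8] among the likely further examples of $\mathcal{NC}$.

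To our knowledge, [5] remains the strongest published landscape result for FL in this model. Yaras et al. [9] observed convergence to $\mathcal{NC}$ for FL with normalized features and left the analysis open. Hong and Ling [10] treated imbalanced data under CE, where the landscape stays benign and variability collapse still holds. Shah et al. [11] studied FL as a function of probabilities, where it is convex. Exponentially many local minima are known for a single neuron on specially constructed inputs [12], whereas the present model has no inputs to choose.

**Contributions.** We identify the property of FL that separates it from CE: its slope overshoots its limit on badly misclassified samples. For all losses with this property, we prove the following.

- **A sharp benign region** (Theorem 1). We find the least confidence level that guarantees a benign landscape. It is strictly larger than the level at which convexity begins.
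- **A classification of local minima** (Theorem 2). We give matching necessary and sufficient conditions, as $K\to\infty$, for a set of samples to be the confident set of a local minimizer. The result is uniform in the number of samples.
- **Limits of global optimality** (Theorem 3). Exponentially many spurious minima can coexist with a globally optimal $\mathcal{NC}$ solution. Moreover, the global optimality claim of [5] for FL fails on an open interval of weight decay.

One consequence of the classification is this:

> *For FL with many large classes and weight decay in a suitable interval, almost every subset of the training data is the confident set of its own spurious local minimizer.*

## 2 The Problem Setup

There are $K$ classes of sizes $n_1,\dots,n_K$, with $N=\sum_k n_k$ and $n=N/K$. The data are *balanced* if every $n_k=n$. Sample $i$ has label $y_i$ and feature $h_i\in\mathbb R^d$, the $i$-th column of $H$. The classifier $W\in\mathbb R^{K\times d}$ has rows $w_k$, and the bias is $b\in\mathbb R^K$. We assume $d\ge K$ throughout and write $L=\log(K-1)$.

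### 2.1 Training Losses

Let $z_{ij}=\langle w_j,h_i\rangle$. The *confidence* $p_i$ is the softmax probability of the correct class. Its log-odds

$$s_i=\log\frac{p_i}{1-p_i}=z_{iy_i}+b_{y_i}-\log\sum_{j\ne y_i}e^{z_{ij}+b_j}$$

is a concave function of the logits. We consider losses $\ell(s_i)$ and call $u=-\ell'$ the *slope*.

| Loss | $\ell$ | $u$ |
|---|---|---|
| CE | $-\log p$ | $1-p$ |
| FL [6], $\gamma>0$ | $-(1-p)^\gamma\log p$ | $(1-p)^\gamma(1-p-\gamma p\log p)$ |
| Generalized CE [7], $0<\rho\le1$ | $(1-p^\rho)/\rho$ | $p^\rho(1-p)$ |
| Symmetric CE [8], rescaled | $-\log p+\mu(1-p)$ | $(1-p)(1+\mu p)$ |

### 2.2 Formulation with Unconstrained Features

The objective of [5] is

$$f=\frac1N\sum_i\ell(s_i)+\frac{\lambda_W}2\|W\|_F^2+\frac{\lambda_H}2\|H\|_F^2+\frac{\lambda_b}2\|b\|^2,\qquad \lambda_W,\lambda_H,\lambda_b>0 .$$

Put $c=K\sqrt{n\lambda_W\lambda_H}$ and $\beta=K\lambda_b$. Rescaling $W$ and $H$ by reciprocal factors preserves the logits and turns $Kf$ into

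$$F=\frac1n\sum_i\Big[\ell(s_i)+\frac c2\|h_i\|^2\Big]+\frac c2\|W\|_F^2+\frac\beta2\|b\|^2 .$$

We work with $F$ and use the abbreviations

$$\kappa=\frac K{K-1},\qquad \bar c=\frac c\kappa,\qquad c_k=c\sqrt{\frac n{n_k}} .$$

A *second-order critical point* has zero gradient and positive semidefinite Hessian. A local minimizer is *spurious* if it is not global. For balanced data, an *$\mathcal{NC}$ solution with margin $T\ge0$* satisfies

$$b=0,\qquad h_i=w_{y_i},\qquad WW^\top=T\,(I-\mathbf 1\mathbf 1^\top/K).$$

## 3 Understanding Nonconvex Losses Through Their Slopes

### 3.1 An Overshoot Property

**Definition 1 (Overshoot property).** A loss $\ell\in C^2(\mathbb R)$ *overshoots* if:

1. $u>0$, and for some $s_*$ we have $u'>0$ on $(-\infty,s_*)$ and $u'<0$ on $(s_*,\infty)$;
2. $u(s)=O(e^{-s})$ as $s\to\infty$, and $\int_{-\infty}^0(u-u_0)<\infty$, where $u_0=u(-\infty)$.

Write $u_*=u(s_*)$, and let $p_*$ be the confidence at $s_*$. Let $p_\dagger>p_*$ be the confidence at which the slope returns to $u_0$, with $p_\dagger=1$ if $u_0=0$.

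Appendix A checks that FL, generalized CE, and symmetric CE with $\mu>1$ overshoot. For FL, $u_0=1$, with $u_*\approx1.13$ at $\gamma=2$ and $u_*\approx1.20$ at $\gamma=3$. The non-monotone slope of FL already appears in the scalar analysis in the appendix of [5], and [11] proves that $u/(1-p)$ is unimodal.

From now on, $\ell$ is a fixed overshooting loss.

### 3.2 Landscape Analysis

**Theorem 1 (Sharp Benign Region).**

(a) For all $K\ge 2$, all class sizes and all penalties, a second-order critical point with every $p_i\ge p_\dagger$ is a global minimizer. On balanced data it is an $\mathcal{NC}$ solution.

(b) Fix $p\in(p_*,p_\dagger)$, and let $\bar c$ equal the slope at confidence $p$. For all large $K$, any balanced data and any $\lambda_b$, there is a spurious local minimizer with every $p_i=p$.

(c) For FL, $p_\dagger<0.168$ for every $\gamma>0$, and $p_\dagger>0.167$ for some $\gamma$.

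The proof is in Appendix C. The loss is convex in the logits whenever $p\ge p_*$, and $p_*\approx0.06$ for FL with $\gamma=3$. Thus the region of convexity can be enlarged considerably, but the enlarged region contains spurious minima.

To describe the whole landscape, call $\{i:p_i>p_*/2\}$ the *confident set* of a point. For a set $S$ of samples, let $x_k$ be the fraction of class $k$ that lies in $S$. Define

$$\tau_k=\frac{c_k^2-u_0^2}{u_*^2-u_0^2}.$$

**Theorem 2 (Classification of Confident Sets).** For each $\varepsilon\in(0,1)$ there are $K_0$ and $\eta>0$, depending only on $\ell$ and $\varepsilon$, with the following property. Suppose $K\ge K_0$ and $\beta\ge\varepsilon$, and that $c$ and all $n_k/n$ lie in $[\varepsilon,1/\varepsilon]$.

(a) The confident set of any second-order critical point satisfies, for every $k$,

$$x_k=0\ \text{ or }\ x_k\ge\tau_k-\varepsilon,\qquad\text{and}\qquad x_k=1\ \text{ if }\ \tau_k\le0 .$$

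(b) Conversely, $S$ is the confident set of a local minimizer if, for every $k$,

$$x_k=0\ \text{ or }\ x_k\ge\tau_k+\varepsilon,\qquad\text{and}\qquad x_k=1\ \text{ if }\ \tau_k<\varepsilon .$$

At this minimizer, $p_i>p_*$ on $S$ and $p_i\le K^{-\eta}$ off $S$. If $0<x_k<1$ for some $k$, the minimizer is spurious, and $\|h_j\|\le(1-\eta)\|h_i\|$ for all $i\in S$ and $j\notin S$ in class $k$.

The proof is in Appendix B. Its main step shows that at every second-order critical point the classes decouple, with bounded errors, while confident logits are of order $\log K$. A class containing a confident sample must then have mean squared slope close to $c_k^2$. Nearly all its unconfident samples have slope close to $u_0$, and no slope exceeds $u_*$. This forces a confident fraction of at least about $\tau_k$.

**Corollary 1 (Number of Confident Sets).** Let the data be balanced, fix $c\in(u_0,u_*)$, and keep $\beta$ bounded away from zero. Put $\tau=(c^2-u_0^2)/(u_*^2-u_0^2)$, and let $\mathcal M$ be the number of confident sets of local minimizers.

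(a) If $n$ is fixed and $\tau n\notin\mathbb Z$, then for all large $K$,

$$\mathcal M=\Big(1+\sum_{m>\tau n}\binom nm\Big)^{K}.$$

(b) If $K,n\to\infty$ at any rates, then $N^{-1}\log\mathcal M\to\mathrm{Ent}(\max\{\tau,\frac12\})$, where $\mathrm{Ent}$ is the binary entropy in nats.

(c) If $\tau<\frac12$, $K\to\infty$ and $n/\log K\to\infty$, then $\mathcal M=(1-o(1))2^N$.

All but at most $2^K$ of these sets belong only to spurious minimizers without variability collapse.

These counts distinguish relabelings. Up to permutations of samples and classes, (a) leaves $\binom{K+M}{M}$ sets, where $M=n-\lfloor\tau n\rfloor$.

For generalized CE we have $u_0=0$, so the corollary covers every sufficiently small fixed $c$. For FL, the classes that can split are those with $1<c_k<u_*$. They lie just beyond the threshold $c_k=1$ found in [10] for minority collapse under CE with two class sizes.

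On balanced data with a fixed $c>u_0$ and large $K$, the origin is better than every nonzero $\mathcal{NC}$ solution. The next theorem examines the finer scale on which $\mathcal{NC}$ loses its optimality. Let

$$\theta_*=\int_{\mathbb R}(u-u_0)_+\in(0,\infty).$$

**Theorem 3 (Limits of Global Optimality).** Fix $\lambda_b>0$. The following hold on balanced data for all large $K$, uniformly in $n$ and $d\ge K$.

(a) Fix $\theta\in(0,\theta_*)$ and let $\bar c=u_0+\theta/L$. All global minimizers are nonzero $\mathcal{NC}$ solutions. Yet for every set $A$ of classes with $L^3\le|A|<K$, there is a spurious local minimizer at which $p_i>K^{-1/2}$ exactly when $y_i\in A$.

(b) There is a nonempty open interval of values $\bar c=u_0+(\theta_*+o(1))/L$ on which every global minimizer gives all samples of some class confidence below $1/K$. That class is misclassified, and no global minimizer is an $\mathcal{NC}$ solution.

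The proof is in Appendix C. The analysis of FL in [5] sets aside one exceptional penalty value, at which two scalar minima tie. Part (b) shows that the bias turns this tie into an interval on which global optimality of $\mathcal{NC}$ fails. The proof in [5] excludes such minimizers by asserting that $b$ is a multiple of $\mathbf 1$ at every critical point, which does not follow from stationarity. The landscape results of [5] for convex losses are unaffected.

## 4 A Numerical Example

Take FL with $\gamma=3$, as in the experiments of [5]. Let $K=1000$, $\bar c=1.1$ and $\lambda_b\ge0.1$, with balanced classes of any size. We apply the non-asymptotic Lemma 5 of Appendix C to $\psi(r)=\ell(r-L)+\bar cr$.

| confidence | $r=s+L$ | $\psi(r)$ |
|---|---|---|
| 0.001 | 0 | 6.88705 |
| 0.01 | $r_0=2.31163$ | 7.01119 |
| 0.125 | 4.96084 | 6.84999 |

The slope is increasing at confidence 0.01. It equals 1.1086 at confidence 0.125 and 1.0969 at 0.13. So the minimizer $T$ of $\psi$ on $[r_0,\infty)$ satisfies $T<5.01$ and $\psi(0)-\psi(T)>0.037$. Also $u_*\le1+3/e$.

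For $m\ge100$, the errors in Lemma 5 satisfy $E_1<0.068$ and $E_2<0.051$. Their sum is below $\psi(r_0)-\psi(0)>0.124$. Hence the global minimizers are $\mathcal{NC}$ solutions, while every set of between 100 and 998 classes has its own spurious local minimizer. There are more than $2^{999}$ such sets.

## 5 Conclusion

The confidence level guaranteeing a benign landscape for FL, uniformly in $\gamma$, lies between 0.167 and 0.168. Below it, the two numbers $u_0$ and $u_*$ determine asymptotically which sets of samples a local minimizer can fit. Within-class collapse can then fail, in contrast to CE.

Our results concern the unconstrained feature model. The threshold $K_0$ in Theorem 2 is not optimized and is large, because the errors decay as powers of $1/\log K$. The interval in Theorem 3(b) shrinks with $K$. We have not estimated basins of attraction, so we make no claim about which minimizer gradient descent finds from a random start.

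# Appendices

**Organization and basics.** Appendix A treats the particular losses. Appendix B proves Theorem 2 and Corollary 1. Appendix C proves Theorems 1 and 3.

We will need to let sample $i$ have its own $C^1$ loss $\ell_i$, with slope $u_i=-\ell_i'(s_i)>0$. All losses used are bounded below, so the objectives are coercive.

Let $q_i$ be the softmax distribution of sample $i$ conditioned on the wrong classes, and put $g_i=u_i(e_{y_i}-q_i)$. This is the negative gradient of the loss in the logits. Critical points satisfy

$$c\,h_i=W^\top g_i,\qquad cW=\frac1n\sum_ig_ih_i^\top,\qquad \beta b=\frac1n\sum_ig_i .\tag{1}$$

Since $\mathbf 1^\top g_i=0$, we get $\mathbf 1^\top W=0$ and $\mathbf 1^\top b=0$. We write $\langle\cdot\rangle_k$ for the average over the samples of class $k$.

**Lemma 1.**

(a) At a critical point, if $y_i=y_j$, then $(u_i-u_j)(s_i-s_j)\ge c\|h_i-h_j\|^2$.

(b) At a local minimizer or a second-order critical point, $\frac1n\sum_ig_ig_i^\top\preceq c^2I$. In particular, $\langle u^2\rangle_k\le c_k^2$.

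(c) If all samples have the same loss, then at a global minimizer the features within each class coincide.

*Proof.* (a) Fix $W,b$, and let $s(h)$ be the log-odds of a feature $h$ in this class. By (1), $h_i$ maximizes the $c$-strongly concave function $u_is(h)-\frac c2\|h\|^2$. Hence

$$u_i(s_i-s_j)\ge\tfrac c2\big(\|h_i\|^2-\|h_j\|^2+\|h_i-h_j\|^2\big).$$

Add the same inequality with $i,j$ exchanged.

(b) We use the null-space perturbation of [4]. Since $\operatorname{rank}W\le K-1<d$, there is a unit vector $v$ with $Wv=0$. By (1), $v\perp h_i$ for all $i$. For $a\in\mathbb R^K$, replace $W$ by $W+tav^\top$ and $h_i$ by $h_i+t\langle a,g_i\rangle v/c$. The logits change by $t^2\langle a,g_i\rangle a/c$, so the objective changes by

$$\frac{t^2}{2c}\Big(c^2\|a\|^2-\frac1n\sum_i\langle a,g_i\rangle^2\Big)+o(t^2).$$

The bracket must be nonnegative. Taking $a=e_k$ gives the last assertion.

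(c) Given $W,b$, two features $h_i,h_j$ of one class minimize the same function. Replacing $h_j$ by $h_i$ therefore gives another global minimizer. The bias equation in (1) holds at both points, so $g_i=g_j$. The first equation in (1) then gives $h_i=h_j$. ∎

## A Proof of the Overshoot Property and of Theorem 1(c)

For generalized CE, and for symmetric CE with $\mu>1$, Definition 1 is immediate from the table in Section 2.1. For FL,

$$\frac{du}{dp}=(1-p)^\gamma\Big[-(2\gamma+1)-\gamma\log p+\gamma^2\frac{p\log p}{1-p}\Big].$$

The derivative of $p\log p/(1-p)$ is $(\log p+1-p)/(1-p)^2<0$. So the bracket decreases strictly from $+\infty$ to $-(\gamma+1)^2$. Also $u=1+O(p|\log p|)$ as $p\to0$, and $u=O(1-p)$ as $p\to1$. Hence FL overshoots.

For Theorem 1(c), put $a=-\log(1-p)$ and $y=-p\log p$. Concavity of the logarithm gives

$$\log u=-a\gamma+\log(1-p+\gamma y)\le \log\frac ya+\frac{a(1-p)}y-1,$$

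with equality at $\gamma=1/a-(1-p)/y$.

- At $p=0.168$ we have $y/a=1.62936\ldots$, and the right side is below $-0.001$.
- At $p=0.167$ we have $y/a=1.63576\ldots$, and the right side is above $0.001$. Equality holds at $\gamma\approx2.69$.

Since $u>1$ exactly when $p<p_\dagger$, both claims follow. ∎

## B Proof of Theorem 2 and Corollary 1

Here $C$ denotes constants depending only on $\ell$ and $\varepsilon$. Asymptotic notation refers to $K\to\infty$, uniformly over the parameters allowed in Theorem 2. For sample $i$ of class $k$, define

$$a_k=\frac{\|w_k\|^2}c,\qquad \xi_i=h_i-\frac{u_iw_k}c,\qquad X_i=u_i\sum_{j\ne k}q_{ij}(z_{ij})_+,\qquad \Lambda_i=\log\sum_{j\ne k}e^{z_{ij}+b_j}.$$

### B.1 Main Proof

We use the following estimates, proved in Lemma 2 below:

$$\big\langle c\|\xi\|^2+X\big\rangle_k\le C,\qquad \big(c_k^2-\langle u^2\rangle_k\big)a_k\le C,\qquad |b_k|\le C,\tag{2}$$

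$$c\|h_i\|^2\le u_iz_{ik}+C,\qquad \|h_i\|\le u_i\|w_k\|/c+C,\tag{3}$$

$$\log p_i\le z_{ik}-L+C\le u_ia_k-L+C(1+\sqrt{a_k}),\tag{4}$$

$$\Lambda_i\le L+C+X_i/u_i,\qquad u_i\sum_{j\ne k}q_{ij}\big[(z_{ij})_-+(z_{ij})_-^2\big]\le C.\tag{5}$$

**Proof of Theorem 2(a).** Suppose first that $\tau_k\le0$. By Lemma 1(b), some sample $i$ of class $k$ has $u_i\le c_k\le u_0$, so $s_i>s_*$. A sample $j$ of this class with $s_j<s_i$ would have $u_j>u_i$, contradicting Lemma 1(a). Thus $x_k=1$.

Now let $k$ be any class with $x_k>0$. Applying (4) to a confident sample gives $a_k\ge L/(2u_*)$ for large $K$. By (2),

$$\langle u^2\rangle_k\ge c_k^2-C/L.\tag{6}$$

Let $s_\circ<s_*$ be the log-odds of $p_*/2$. Fix $M>0$ and $s_0<s_\circ$. We claim that for large $K$, no sample of class $k$ has both $X_i\le M$ and $s_i\in[s_0,s_\circ]$.

Suppose $i$ is such a sample, and let implied constants depend also on $M,s_0$. Both $u_i$ and $u'(s_i)$ are bounded away from zero. From $z_{ik}=s_i+\Lambda_i-b_k$ and (2), (4), (5), we get $z_{ik}=L+O(1)$. By (3), $\|h_i\|^2=O(L)$. For $j\ne k$ we have $z_{ij}\le\Lambda_i-b_j\le L+O(1)$. Together with $X_i\le M$ and (5), this gives

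$$\mathbb E_{j\sim q_i}|z_{ij}|=O(1),\qquad \mathbb E_{j\sim q_i}z_{ij}^2=O(L).$$

The second derivative of $nF$ along $h_i\mapsto(1+t)h_i$ at $t=0$ is

$$-u'(s_i)\big(z_{ik}-\mathbb E_{q_i}z_{ij}\big)^2+u_i\operatorname{Var}_{q_i}(z_{ij})+c\|h_i\|^2=-u'(s_i)L^2+O(L).$$

This is negative for large $K$, which proves the claim.

By (2) and Markov's inequality, at most a fraction $C/M$ of class $k$ has $X_i>M$. All other unconfident samples have $s_i<s_0$. Hence

$$\langle u^2\rangle_k\le x_ku_*^2+(1-x_k)u(s_0)^2+C/M.$$

Choose $M$ large, $s_0$ very negative, and then $K$ large. Comparing with (6) gives $x_k\ge\tau_k-\varepsilon$. ∎

**Proof of Theorem 2(b).** We minimize a modified objective globally and show that it agrees with $F$ near the minimizer.

Define $u_{\rm hi}>0$ by $u_{\rm hi}^2=u_0^2+\varepsilon(u_*^2-u_0^2)$. By hypothesis, $c_k\ge u_{\rm hi}$ whenever $x_k<1$. Fix $u_{\rm lo}\in(u_0,u_{\rm hi})$ and $s_0<s_*$ with $u(s_0)\le u_{\rm lo}$. Define two $C^1$ losses:

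- $\ell^+$ has slope $u(\max\{s,s_*\})$ and equals $\ell$ on $[s_*,\infty)$;
- $\ell^-$ has slope $\min\{u(s),u_{\rm lo}\}$ and equals $\ell$ on $(-\infty,s_0]$.

Use $\ell^+$ on $S$ and $\ell^-$ off $S$, and take a global minimizer of the resulting objective. Lemma 1(a,b) and Lemma 2 apply to it. We will show that $s_i>s_*$ on $S$ and $p_i\le K^{-\eta}$ off $S$.

If $x_k=0$, then $c_k^2-\langle u^2\rangle_k\ge u_{\rm hi}^2-u_{\rm lo}^2$. So $a_k\le C$ by (2), and $p_i\le C/K$ throughout the class by (4).

Now let $x_k>0$. The hypotheses imply $x_k\ge\varepsilon$. The slope of $\ell^+$ is nonincreasing, so by Lemma 1(a) the samples of $S$ in class $k$ share one feature. Denote their common slope by $v$ and their log-odds by $s$. By (2), they satisfy

$$c\|\xi_i\|^2+X_i\le C.\tag{7}$$

*Step 1: $a_k\ge L/(2u_*)$.* Otherwise (4) gives $s_i<s_0$ throughout the class for large $K$. Then $v=u_*$, and all other slopes are at least $u_0$. Since $x_k>\tau_k$,

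$$\langle u^2\rangle_k\ge x_ku_*^2+(1-x_k)u_0^2>c_k^2,$$

contradicting Lemma 1(b). Consequently (6) holds.

*Step 2: $v\ge c_k-o(1)$ and $a_k\le(1+o(1))L/v$.* If $x_k=1$, the first claim is (6). If $x_k<1$, it follows from (6) because the other slopes are at most $u_{\rm lo}<u_{\rm hi}\le c_k$. As $c_k\ge\varepsilon^{3/2}$, the slope $v$ is bounded away from zero, and so $s\le C$. By (2), (5) and (7),

$$C\ge s=va_k+\langle\xi_i,w_k\rangle+b_k-\Lambda_i\ge va_k-L-C(1+\sqrt{a_k}).$$

This gives the second claim.

*Step 3: samples outside $S$ are unconfident.* If class $k$ has such a sample $j$, then $v\ge u_{\rm hi}-o(1)$. By (4) and Step 2,

$$\log p_j\le\big(u_{\rm lo}/u_{\rm hi}-1+o(1)\big)L .$$

Take $\eta=(1-u_{\rm lo}/u_{\rm hi})/2$. Then $p_j\le K^{-\eta}$ for large $K$. In particular, $s_j<s_0$ and $u_j\ge u_0$.

*Step 4: $s>s_*$.* By Step 3 and Lemma 1(b),

$$x_kv^2+(1-x_k)u_0^2\le c_k^2<x_ku_*^2+(1-x_k)u_0^2 .$$

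So $v<u_*$, which means $s>s_*$.

The modified objective therefore equals $F$ on a neighborhood of its global minimizer. That point is a local minimizer of $F$ with confident set $S$.

Finally, suppose $0<x_k<1$, and let $i\in S$ and $j\notin S$ belong to class $k$. By (3) and (7),

$$\|h_j\|\le u_{\rm lo}\|w_k\|/c+C,\qquad \|h_i\|\ge v\|w_k\|/c-C.$$

Since $\|w_k\|\to\infty$ by Step 1, we get $\|h_j\|\le(1-\eta)\|h_i\|$ and $h_i\neq0$. By Lemma 1(c), the point is not a global minimizer of $F$. ∎

**Proof of Corollary 1.** For (a), apply Theorem 2 with $\varepsilon$ so small that $[\tau-\varepsilon,\tau+\varepsilon]$ contains no multiple of $1/n$. Its two conditions then coincide.

For (b), use $n^{-1}\log\sum_{m\ge xn}\binom nm\to\mathrm{Ent}(\max\{x,\frac12\})$ at $x=\tau\pm\varepsilon$, and let $\varepsilon\to0$.

For (c), take $\varepsilon$ small, with $\tau+\varepsilon<\frac12$. By Hoeffding's inequality, a uniformly random $S$ violates the condition of Theorem 2(b) with probability at most $Ke^{-2n(1/2-\tau-\varepsilon)^2}\to0$.

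Only $2^K$ sets are unions of classes, so the last assertion follows from Lemma 1(c). ∎

### B.2 Supporting Lemma

**Lemma 2 (Decoupling of classes).** Assume the parameter bounds of Theorem 2. Consider a critical point at which $\langle u^2\rangle_k\le c_k^2$ for all $k$ and $0<u_i\le B(1-p_i)$ for all $i$. Then (2)–(5) hold, with $C$ depending only on $B$ and $\varepsilon$.

By Definition 1, the slopes of $\ell$, $\ell^+$ and $\ell^-$ satisfy this bound with some $B=B(\ell)$.

*Proof.* Write $\nu_k=n_k/n$, and $\omega_{ij}=u_iq_{ij}$ for $j\ne y_i$. By (1),

$$\beta b_k=\nu_k\langle u\rangle_k-\frac1n\sum_{i:\,y_i\ne k}\omega_{ik},\tag{8}$$

so $b_k\le C$. The logits of each sample sum to zero, so its softmax denominator is at least $K$. This gives the first inequality in (4), and also

$$\omega_{ij}\le Be^{z_{ij}+b_j}/K\le Ce^{z_{ij}}/K.\tag{9}$$

Hence $\omega_{ij}[(z_{ij})_-+(z_{ij})_-^2]\le C/K$, which gives the second part of (5).

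Let $y_i=k$. Taking inner products of the equations in (1) with $h_i$ and $w_k$ yields

$$c\|h_i\|^2+\sum_{j\ne k}\omega_{ij}z_{ij}=u_iz_{ik},\qquad c\|w_k\|^2+\frac1n\sum_{i':\,y_{i'}\ne k}\omega_{i'k}z_{i'k}=\nu_k\langle u_iz_{ik}\rangle_k .$$

The negative terms in each sum contribute at least $-C$, since $N/n=K$. With $Y_k=\frac1n\sum_{i':\,y_{i'}\ne k}\omega_{i'k}(z_{i'k})_+$, we obtain

$$c\|h_i\|^2+X_i\le u_iz_{ik}+C,\qquad c\|w_k\|^2+Y_k\le\nu_k\langle u_iz_{ik}\rangle_k+C.\tag{10}$$

The first inequality, together with $z_{ik}\le\|h_i\|\|w_k\|$, gives (3) and the rest of (4).

Now average the first inequality in (10) over class $k$, multiply by $\nu_k$, and add the second. Use the identities

$$c\|h_i\|^2-2u_iz_{ik}=c\|\xi_i\|^2-u_i^2a_k,\qquad c\|w_k\|^2=\nu_kc_k^2a_k .$$

The result is

$$\nu_k\big\langle c\|\xi\|^2+X\big\rangle_k+\nu_k\big(c_k^2-\langle u^2\rangle_k\big)a_k+Y_k\le C.$$

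All three terms are nonnegative. This proves the first two bounds in (2), and $Y_k\le C$.

In the sum in (8), the terms with $z_{ik}>1$ contribute at most $Y_k$. The others contribute at most $C$ by (9). So $b_k\ge-C$, completing (2).

Finally, $\Lambda_i$ equals $\sum_jq_{ij}(z_{ij}+b_j)$ plus the entropy of $q_i$. That entropy is at most $L$, which gives the first part of (5). ∎

## C Proof of Theorems 1 and 3

For balanced data, put

$$r_i=s_i+L,\qquad \phi(r)=\ell(r-L),\qquad \psi(r)=\phi(r)+\bar cr.$$

Note that $r_i<0$ exactly when $p_i<1/K$. An $\mathcal{NC}$ solution with margin $T$ has all $r_i=T$ and objective value $K\psi(T)$. The function $\psi$ is strictly concave up to $s_*+L$ and strictly convex afterwards.

Let $R$ denote the sum of the three penalty terms in $F$. Lemma 3 below gives

$$R\ge\frac{\bar c}n\sum_ir_i,\qquad\text{equivalently}\qquad F\ge\frac1n\sum_i\psi(r_i),\tag{11}$$

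with equality only at $\mathcal{NC}$ solutions.

### C.1 Main Proofs

**Proof of Theorem 1(a).** Since $p_i\ge p_\dagger$, we have $u\ge u_i$ to the left of $s_i$ and $u\le u_i$ to its right. Thus the tangent to $\ell$ at $s_i$ lies below $\ell$ everywhere. By concavity of the log-odds, any point $(W',H',b')$ satisfies

$$\ell(s_i')\ge\ell(s_i)-\big\langle g_i,\;W'h_i'+b'-Wh_i-b\big\rangle .$$

So $F(W',H',b')$ is at least a constant plus

$$\Big[\frac c2\|W'\|_F^2+\frac1n\sum_i\Big(\frac c2\|h_i'\|^2-\langle g_i,W'h_i'\rangle\Big)\Big]+\Big[\frac\beta2\|b'\|^2-\frac1n\sum_i\langle g_i,b'\rangle\Big],$$

with equality at $(W,H,b)$. Minimizing the first bracket over $H'$ gives $\frac c2\|W'\|_F^2-\frac1{2cn}\sum_i\|W'^\top g_i\|^2$, which is nonnegative by Lemma 1(b). By (1), the first bracket vanishes at $(W,H)$ and the second is minimized at $b$. Hence the point is a global minimizer.

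On balanced data, let $\bar r$ be the mean of the $r_i$. They all lie where $\phi$ is convex, so $F\ge K\phi(\bar r)+R$. If $\bar r<0$, this exceeds the value $K\phi(0)$ at the origin, which is impossible. So $\bar r\ge0$, and comparison with the $\mathcal{NC}$ solution of margin $\bar r$ forces equality in (11). ∎

**Proof of Theorem 1(b).** Let $s$ be the log-odds of $p$, and put $T=s+L$, which is positive for large $K$. Then $\psi'(T)=0$ and $\psi''(T)>0$. By (11), an $\mathcal{NC}$ solution with margin $T$ is a local minimizer. Since $u(s)>u_0$,

$$\psi(T)-\psi(0)=\int_{-L}^s\big(u(s)-u(t)\big)\,dt\longrightarrow\infty .$$

So the origin has a smaller objective value for large $K$. ∎

**Proof of Theorem 3.** Let $\bar c=u_0+\theta/L$, where for now $\theta>0$ is arbitrary. Let $\sigma>s_*$ solve $u(\sigma)=\bar c$, and put $T=L+\sigma$. This is the only local minimizer of $\psi$ on $\mathbb R$. The decay of $u$ gives $\sigma=O(\log L)$.

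Let $r_0=\log(\sqrt K+1)$, which corresponds to confidence $K^{-1/2}$. By Definition 1,

$$\psi(0)-\psi(T)=\int_{-L}^{\sigma}(u-u_0)-\frac{\theta T}L\to\theta_*-\theta,\qquad \psi(r_0)-\psi(0)\to\frac\theta2.\tag{12}$$

(a) For $\theta<\theta_*$, both limits in (12) are positive. For $m=|A|\ge L^3$, the errors in Lemma 5 are $E_1=O(1/L)$ and $E_2=O(1/L^2)$. All claims follow from that lemma.

(b) By (12) and continuity, some $\bar c=u_0+(\theta_*+o(1))/L$ satisfies

$$\psi(T)=\psi(0)=\min_{r\ge0}\psi(r).$$

Since $u-u_0$ is monotone and integrable near $-\infty$, we have $u(-L)-u_0=o(1/L)$. Hence $\delta:=\psi'(0)=(\theta_*+o(1))/L$. By concavity, $\psi(r)\le\psi(0)+\delta r$ for $r\le0$.

Apply Lemma 4 with $m=\lfloor K/2\rfloor$ and $\alpha=4\delta/(5(u_*+\beta))$. Here $x(1-x)\ge1/5$, so

$$\min F-K\psi(0)\le-\frac{K\delta\alpha}5+\frac{K(u_*+\beta)\alpha^2}8+O\Big(\frac{L^2}K\Big)=-\frac{2K\delta^2}{25(u_*+K\lambda_b)}+O\Big(\frac{L^2}K\Big).$$

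The negative term has order $L^{-2}$. Therefore, for large $K$,

$$\min F<K\min_{r\ge0}\psi(r).$$

The value of $F$ at the point supplied by Lemma 4 and the right side are both continuous in $\bar c$. So the strict inequality persists on an open interval. On that interval, (11) shows that every global minimizer has some $r_i<0$. By Lemma 1(c), this holds for a whole class. ∎

### C.2 Supporting Lemmas

All data here are balanced. The first lemma starts from the Jensen bound behind the contrastive property of [5], but keeps track of the bias. Let $\tilde w_k$ and $\tilde b_k$ denote $w_k$ and $b_k$ minus their means over $k$.

**Lemma 3.** At every point,

$$F\ge\frac1n\sum_i\Phi_i,\qquad\text{where}\quad \Phi_i=\phi(r_i)+\bar c\max\{r_i,\kappa\tilde b_{y_i}\}+\frac\beta2\tilde b_{y_i}^2\ge\psi(r_i).$$

Equality in (11) holds only at $\mathcal{NC}$ solutions.

*Proof.* Let $y_i=k$. Jensen's inequality over the wrong classes gives $r_i\le\kappa(\langle\tilde w_k,h_i\rangle+\tilde b_k)$. Hence

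$$\frac c2\big(\|\tilde w_k\|^2+\|h_i\|^2\big)\ge c\,\langle\tilde w_k,h_i\rangle_+\ge\bar c\,(r_i-\kappa\tilde b_k)_+ .$$

Sum over $i$. The bound follows because centering does not increase $\|W\|_F$ or $\|b\|$, and $\sum_i\tilde b_{y_i}=0$.

Equality in (11) forces $b=0$, $\sum_kw_k=0$, $h_i=w_{y_i}$, and equality in Jensen's inequality. Thus $\langle w_j,w_k\rangle=-\|w_k\|^2/(K-1)$ for $j\ne k$. By symmetry of the inner product, all $\|w_k\|$ agree. The point is therefore an $\mathcal{NC}$ solution. ∎

**Lemma 4.** Let $A$ be a set of $m\ge2$ classes, let $x=m/K$, and let $0\le\alpha\le T/2$. Put $E_1=u_*T^2m/(8(m-1)^2)$. There is a point with

$$F\le m\psi(T)+(K-m)\psi(-\kappa\alpha x)+E_1+K(u_*+\beta)\alpha^2/8 .$$

If $\alpha=0$, this point has $r_i\ge T-E_1/u_*$ when $y_i\in A$, and $r_i=0$ otherwise.

*Proof.* Let $P=\operatorname{diag}(\mathbf 1_A)-\mathbf 1_A\mathbf 1_A^\top/m$. Choose

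$$WW^\top=tP,\qquad h_i=w_{y_i},\qquad b=\alpha(\mathbf 1_A-x\mathbf 1),\qquad t=\frac m{m-1}\Big(\frac T\kappa-\alpha(1-x)\Big).$$

Then $0\le t\le Tm/(m-1)$. The quantity $T_k=\kappa(\|w_k\|^2+b_k)$ equals $T$ on $A$ and $-\kappa\alpha x$ off $A$. The penalties on $W$ and $H$ add up to $\bar c\sum_kT_k$. The bias penalty is at most $K\beta\alpha^2/8$.

The wrong-class logits of class $k$ have range $D_k\le|\alpha-t/m|$ if $k\in A$, and $D_k\le\alpha$ otherwise. Hoeffding's lemma states that $\log\mathbb Ee^Z\le\mathbb EZ+D^2/8$ for a variable of range $D$. It gives $r_i\ge T_k-D_k^2/8$, and hence $\phi(r_i)\le\phi(T_k)+u_*D_k^2/8$. Both claims follow from $\sum_kD_k^2\le K\alpha^2+t^2/m$. ∎

**Lemma 5.** Suppose $\bar c\ge u_0$ and $0<r_0\le s_*+L$. Let $T$ minimize $\psi$ on $[r_0,\infty)$, and let $A$ be a set of $m\ge2$ classes. Take $E_1$ from Lemma 4, and put $E_2=\kappa^2(\bar c-u_0)^2/(2\lambda_b)$. Assume

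$$\psi(r_0)-\psi(0)>E_1+E_2,\qquad (K-m)\big(\psi(0)-\psi(T)\big)>E_2 .$$

Then the global minimizers are exactly the $\mathcal{NC}$ solutions with margin $T$. Moreover, there is a spurious local minimizer at which $r_i>r_0$ exactly when $y_i\in A$.

*Proof.* The assumptions give $\psi(T)<\psi(0)<\psi(r_0)$. So $T>r_0$ is the unique local minimizer of $\psi$. We bound $\Phi_i$ in three ranges.

- If $r_i\ge r_0$, then $\Phi_i\ge\psi(T)$, with equality only if $r_i=T$.
- If $0\le r_i\le r_0$, then $\Phi_i\ge\psi(0)$ by concavity.
- If $r_i<0$, then $\Phi_i\ge\psi(0)-E_2/K$.

For the third bound, use $\phi(r_i)\ge\phi(0)-u_0r_i$ and

$$\bar c\max\{r_i,\kappa\tilde b_{y_i}\}\ge u_0r_i+(\bar c-u_0)\kappa\tilde b_{y_i},$$

and minimize the resulting quadratic in $\tilde b_{y_i}$.

Since $\psi(0)-E_2/K>\psi(T)$, Lemma 3 gives $F\ge K\psi(T)$. Equality requires all $r_i=T$ and equality in (11). This identifies the global minimizers.

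Now minimize $F$ over the closed region

$$\mathcal R=\{r_i\ge r_0\text{ if }y_i\in A,\quad r_i\le r_0\text{ otherwise}\},$$

and put $V=m\psi(T)+(K-m)\psi(0)$. Because $\psi'\ge-u_*$, we have $T-r_0>E_1/u_*$. So the point of Lemma 4 with $\alpha=0$ lies in $\mathcal R$. Together with the three bounds above, this gives

$$V-E_2\le\min_{\mathcal R}F\le V+E_1 .$$

Given $W,b$, all samples of a class solve the same constrained problem. We may therefore choose a minimizer over $\mathcal R$ with one feature per class. If any constraint were active there, a whole class would have $r_i=r_0$. Lemma 3 would then give

$$F\ge V-E_2+\psi(r_0)-\psi(0)>V+E_1,$$

a contradiction. So the minimizer is interior to $\mathcal R$ and is a local minimizer of $F$. It is spurious because $V-E_2>K\psi(T)$. ∎
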